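\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\sph}{\mathcal{S}^{d-1}}
\newcommand{\Saug}{S^{\mathrm{aug}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why Does Random Augmentation Give Margin?\\ A Perceptron Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding noisy copies of the training points can force every consistent linear
classifier to have large margin. Rajput, Feng, Charles, Loh and Papailiopoulos
quantified this effect for spherical noise through the facets of a random
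polytope. We give a simpler, self-contained proof of their main theorem, which
counts the mistakes in one pass of the perceptron in two ways. It needs no
polytopes, nets or VC theory, and it improves the constant in the margin by a
factor of up to four. The published statement requires two corrections, one to
an exponent and one to the range of the sample size. We show that both are
necessary and that ours are the best possible.
\end{abstract}

\section{Introduction}

A classifier that fits its training data may pass arbitrarily close to one of
the training points. Data augmentation guards against this by surrounding each
point with perturbed copies that carry the same label. The main theorem of
\citet[Theorem~7]{rajput} measures the protection obtained. If each point of a
separable set in $\real^d$ receives $N\ge Cd$ random perturbations of a
suitable length $r$, then with high probability the data remain separable, and
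every separator has margin at least of order $r\sqrt{\log(N/d)/d}$.

The difficulty is that the separator is chosen after the noise is drawn, so the
perturbations must reach far in all directions at once. A union bound over a
fine net of directions shows this only when $N$ is at least of order $d\log d$.
Proofs that work for $N=Cd$ have used the faces of a random polytope or tools
from empirical processes. We use the perceptron, whose mistake bound holds as
soon as a good separating direction exists, whichever direction that may be.

\subsection{Contributions}

\paragraph{A short proof of the margin bound.}
We run the perceptron on the vectors $v-z_j$, where the $z_j$ are the
perturbations and $v$ is one extra random vector. Since each $z_j$ is fresh,
the perceptron keeps making mistakes. If there is a direction in which no $z_j$
reaches far, then with probability $e^{-O(d)}$ the vector $v$ points roughly
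that way, and the perceptron makes only $O(d)$ mistakes. Comparing the two
counts proves the theorem. The only other ingredient is an estimate for
spherical caps, which we derive from one Gaussian integral. The complete proof
is in Appendices~\ref{app:background} and~\ref{app:main}.

\paragraph{The correct form of the statement.}
As printed, the theorem loses a factor of $2$ in the exponent of its failure
probability, and for very large $N$ it promises a margin greater than $r$. We
give counterexamples for both points. We prove the theorem with its original
hypotheses and margin constant, with the best valid exponent, and up to the
threshold at which the margin bound becomes false.

\paragraph{Nonlinear classifiers.}
The same lemma gives the margin bound of \citet{rajput} for their
``respectful'' classifiers.

\subsection{Related Work}

Balls inside random polytopes go back to \citet{gluskin}. The proof of
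\citet{rajput} follows \citet{alonso}, and uses a method also found in
\citet{dyer}. Almost surely every facet is spanned by $d$ sample points. One
conditions on these points and takes a union bound over their $\binom Nd$
choices. \citet{mendelson} and \citet{guedon} treat much more general
distributions by empirical process methods. \citet{pafis}, building on
\citet{naszodi}, give a short proof for arbitrary distributions, which rests on
the $\varepsilon$-net theorem for classes of bounded VC dimension. For the
sphere, each of these routes also needs a lower bound on the measure of a cap.

The closest argument to ours is that of \citet{hayakawa}. They bound the
probability that a fixed point lies outside the convex hull, through a
recursion on the vertices of the nearest face, and then let the point range
over a net. In our proof a mistake count replaces the recursion, and one random
point replaces the net.

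The devices we combine are classical. The mistake bound is due to
\citet{block} and \citet{novikoff}. Running the perceptron on differences is a
known way to approximate a point by convex combinations \citep[see][]{blum}.
\citet{littlestone} converts mistake bounds into probability bounds, and
\citet{dunagan} start a perceptron-type iteration from a random vector in the
hope that it correlates with an unknown solution. To our knowledge, their
combination in Lemma~\ref{lem:perceptron} is new. The radius in
Lemma~\ref{lem:reach} is not new. It also follows from
\citet[Theorem~1.2]{pafis} and standard cap estimates, and \citet{bonnet}
determine the asymptotic facet heights of spherical random polytopes.

\section{Margin via Random Augmentation}\label{sec:setup}

Norms are Euclidean, logarithms are natural, and $\sph$ is the unit sphere in
$\real^d$. The training set is
$S=\{(x_i,y_i)\}_{i\in[n]}\subseteq\real^d\times\{\pm1\}$, and both labels
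occur in it.

\paragraph{Separators and margin.}
A pair $(w,b)\in\sph\times\real$ \emph{separates} a labeled set if
$y(\ip wx+b)\ge0$ for all of its elements $(x,y)$. Its \emph{margin} on $S$ is
$\min_i y_i(\ip w{x_i}+b)$. If $S$ has a separator, $\gamma^*$ denotes the
largest margin of one.

\paragraph{Random perturbations.}
Let $r>0$, and let the vectors $z_i^{(j)}$ be independent and uniform on
$\sph$. Put
\begin{equation}\label{eq:aug}
S'=\{(x_i+rz_i^{(j)},\,y_i)\}_{i\in[n],\,j\in[N]},\qquad \Saug=S\cup S'.
\end{equation}

\begin{definition}
The worst-case margin $\alpha(S,S')$ is the least margin on $S$ of a separator
of $\Saug$. It is $-\infty$ if $\Saug$ has no separator.
\end{definition}

For $N>d$ we use the two scales
\begin{equation}\label{eq:scales}
\rho=\frac1{2\sqrt2}\sqrt{\frac{\log(N/d)}d},\qquad
\tau=\sqrt{1-(d/N)^{2/d}}=\sqrt{1-e^{-16\rho^2}}.
\end{equation}
Since $s\mapsto1-e^{-16s}$ is strictly concave and vanishes at $0$, the ratio
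$\tau/\rho$ decreases strictly from $4$ to $0$ as $\rho$ grows. Let $\rho_*$ be
the value of $\rho$ at which this ratio is $1$. Numerically,
$1-10^{-7}<\rho_*<1$.

Theorem~7 of \citet{rajput} assumes that $S$ is linearly separable and that
\begin{equation}\label{eq:hyp}
N\ge Cd,\qquad r\le\beta^{-1/2}\sqrt{d/\log N}\,\gamma^*,\qquad\beta>1,
\end{equation}
where $C$ is a universal constant. It asserts that $\alpha(S,S')\ge\rho r$ with
probability at least $1-ne^{-d}-nN^{1-\beta}$. Section~\ref{sec:main} gives the
corrected theorem, and Section~\ref{sec:limits} justifies the corrections.

\section{Linear Classifiers}

\subsection{How Much Margin Is Guaranteed?}\label{sec:main}

Our main result holds for every $N\ge Cd$.

\begin{theorem}\label{thm:main}
For each $\eta\in(0,1)$ there is a constant $C=C(\eta)$ with the following
property. If $S$ is linearly separable and \eqref{eq:hyp} holds, then with
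probability at least $1-ne^{-d}-nN^{1-\beta/2}$,
\[
\alpha(S,S')\ge(1-\eta)\,\tau r.
\]
\end{theorem}

When $\log N=o(d)$ we have $\tau\sim4\rho$, so this is nearly four times the
margin in the original theorem. That theorem follows by fixing $\eta$.

\begin{corollary}[Theorem 7 of Rajput et al., corrected]\label{cor:original}
Fix $\rho_0\in(0,\rho_*)$, for instance $\rho_0=1-10^{-7}$. There is a constant
$C$, depending only on $\rho_0$, such that if $S$ is linearly separable and
\eqref{eq:hyp} holds, then with probability at least
$1-ne^{-d}-nN^{1-\beta/2}$,
\[
\alpha(S,S')\ge
\min\left\{\frac1{2\sqrt2}\sqrt{\frac{\log(N/d)}d},\ \rho_0\right\}r.
\]
\end{corollary}

For $\rho_0=1-10^{-7}$, the minimum is the first term whenever
$N\le de^{7.9999d}$. The cap estimate in the original proof covers
$\rho<1/4$, that is, $N<de^{d/2}$. Replacing $\beta$ by $2\beta$ in the bound
on $r$ gives exactly the probability printed there.

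\paragraph{One direction.}
For $z$ uniform on $\sph$ and a unit vector $u$, let $p(t)=\PP(\ip uz>t)$. This
does not depend on $u$. The following estimates are of a standard kind.

\begin{lemma}\label{lem:cap}
For $0\le t<1$ we have $p(t)\le\frac12(1-t^2)^{(d-1)/2}$, and for all $t\ge0$
we have $p(t)\le e^{-dt^2/2}$. For each $\kappa\in(0,1)$ there is
$c=c(\kappa)>0$ such that
\[
p(\kappa t)\ge c\,(1-\kappa t^2)^{d/2}\qquad(0\le t\le1).
\]
\end{lemma}

The upper bound shows that the artificial points are unlikely to cross the
max-margin hyperplane of $S$, so that $\Saug$ stays separable.

\paragraph{All directions at once.}
Let $z_1,\dots,z_N$ be independent and uniform on $\sph$, and put
\[
R=\min_{u\in\sph}\ \max_{j\in[N]}\ \ip u{z_j}.
\]
A halfspace containing all the points $x+rz_j$ contains $x$ with margin at
least $rR$. We therefore want a lower bound on $R$. The next lemma is the main
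step.

\begin{lemma}\label{lem:perceptron}
For all $a,t\in(0,1)$ and $\delta>0$,
\[
\PP(R<at-\delta)\;p(a)\;e^{-4/\delta^2}\ \le\ e^{-Np(t)/2}.
\]
\end{lemma}

The two sides are a lower and an upper bound on $\EE e^{-k}$, where $k$ is the
number of perceptron mistakes on $v-z_1,\dots,v-z_N$ and $v$ is uniform on
$t\sph$. We take $a$ close to $1$, $t$ close to $\tau$, and $\delta$ a small
multiple of $\tau$. Then $p(a)e^{-4/\delta^2}=e^{-O(d)}$, while $Np(t)/d$ tends
to infinity with $N/d$. This gives the following.

\begin{lemma}\label{lem:reach}
For each $\eta\in(0,1)$ there is $C=C(\eta)\ge3$ such that $N\ge Cd$ implies
$\PP\big(R<(1-\eta)\tau\big)\le e^{-d}$.
\end{lemma}

Theorem~\ref{thm:main} follows by applying Lemma~\ref{lem:reach} at each
training point.

\subsection{Are the Corrections Necessary?}\label{sec:limits}

Corollary~\ref{cor:original} differs from the printed theorem in two places. It
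truncates $\rho$, and it has $\beta/2$ in place of $\beta$. The second
difference comes from the proof of Theorem~6 of \citet{rajput}, where
$e^{-d(\gamma^*)^2/(2r^2)}$ is evaluated as $N^{-\beta}$ although it equals
$N^{-\beta/2}$. No other proof can avoid either change.

\begin{theorem}\label{thm:limits}
Fix $\beta>1$ and $C>0$. In each of the following cases there is a sequence of
instances with $d\to\infty$ that satisfy \eqref{eq:hyp} and have the stated
properties.
\begin{enumerate}
\item[(a)] Given $\rho_1>\rho_*$, we have $n=2$, $\rho\to\rho_1$ and
$\PP(\alpha(S,S')<\rho r)\to1$.
\item[(b)] Given $q>\max\{1,\beta/2\}$, we have $ne^{-d}+nN^{1-q}\to0$ and
$\PP(\alpha(S,S')=-\infty)\to1$.
\end{enumerate}
\end{theorem}

Thus $\rho_*$ is the threshold for the bound $\alpha(S,S')\ge\rho r$. Taking
$q=\beta$ shows that the printed probability fails for every $\beta>1$.
Theorem~\ref{thm:limits} is not used in the proof of Theorem~\ref{thm:main}.

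\section{Nonlinear Classifiers}\label{sec:nonlinear}

Following \citet{rajput}, call $f:\real^d\to\{\pm1\}$
\emph{$\epsilon$-respectful} of a labeled set if the following holds. Whenever
some of its points share a label $y$ and lie in a closed ball of radius
$\epsilon$, the function $f$ equals $y$ on their convex hull. The margin of $f$
on $S$ is the minimum over $i$ of the distance from $x_i$ to $f^{-1}(-y_i)$.

\begin{theorem}\label{thm:nonlinear}
Let $\eta\in(0,1)$, $N\ge C(\eta)d$ and $r\le\epsilon\le\infty$. With
probability at least $1-ne^{-d}$, every classifier that is
$\epsilon$-respectful of $\Saug$ has margin at least $(1-\eta)\tau r$ on $S$.
\end{theorem}

With $\eta$ chosen as for Corollary~\ref{cor:original}, this gives the margin
bounds in Theorems~11 and~13 of \citet{rajput}, with the same truncation of
$\rho$.

\section{Conclusion and Open Problems}

The margin produced by spherical augmentation follows from a cap estimate and
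the perceptron mistake bound. We have not optimized $C(\eta)$, and our value
grows quickly as $\eta\to0$.

The proof of Lemma~\ref{lem:perceptron} reads the perturbations in order. It
uses only that they have norm at most $1$ and that each, given the earlier
ones, lies in any fixed halfspace $\{z:\ip uz>t\}$ with probability at least
$p(t)$. It may therefore help with adaptive augmentation, a direction raised by
\citet{rajput}. Crops and rotations satisfy no such condition in general, and
it would be interesting to know whether a mistake bound says anything about
them.

\begin{thebibliography}{99}

\bibitem[Alonso-Guti\'errez(2008)]{alonso}
D.~Alonso-Guti\'errez. On the isotropy constant of random convex sets.
\emph{Proc. Amer. Math. Soc.}, 136, 2008.

\bibitem[Block(1962)]{block}
H.~D. Block. The perceptron: a model for brain functioning. I.
\emph{Rev. Mod. Phys.}, 34, 1962.

\bibitem[Blum et~al.(2016)]{blum}
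A.~Blum, S.~Har-Peled, and B.~Raichel. Sparse approximation via generating
point sets. In \emph{SODA}, 2016.

\bibitem[Bonnet and O'Reilly(2022)]{bonnet}
G.~Bonnet and E.~O'Reilly. Facets of spherical random polytopes.
\emph{Math. Nachr.}, 295, 2022.

\bibitem[Dunagan and Vempala(2008)]{dunagan}
J.~Dunagan and S.~Vempala. A simple polynomial-time rescaling algorithm for
solving linear programs. \emph{Math. Program.}, 114, 2008.

\bibitem[Dyer et~al.(1992)]{dyer}
M.~E. Dyer, Z.~F\"uredi, and C.~McDiarmid. Volumes spanned by random points in
the hypercube. \emph{Random Structures Algorithms}, 3, 1992.

\bibitem[Gluskin(1989)]{gluskin}
E.~D. Gluskin. Extremal properties of orthogonal parallelepipeds and their
applications to the geometry of Banach spaces. \emph{Math. USSR-Sb.}, 64, 1989.

\bibitem[Gu\'edon et~al.(2019)]{guedon}
O.~Gu\'edon, F.~Krahmer, C.~K\"ummerle, S.~Mendelson, and H.~Rauhut. On the
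geometry of polytopes generated by heavy-tailed random vectors.
arXiv:1907.07258, 2019.

\bibitem[Hayakawa et~al.(2021)]{hayakawa}
S.~Hayakawa, T.~Lyons, and H.~Oberhauser. Estimating the probability that a
given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.

\bibitem[Littlestone(1989)]{littlestone}
N.~Littlestone. From on-line to batch learning. In \emph{COLT}, 1989.

\bibitem[Mendelson(2020)]{mendelson}
S.~Mendelson. On the geometry of random polytopes. In \emph{Geometric Aspects
of Functional Analysis}. Springer, 2020.

\bibitem[Nasz\'odi(2017)]{naszodi}
M.~Nasz\'odi. Approximating a convex body by a polytope using the epsilon-net
theorem. arXiv:1705.07754, 2017.

\bibitem[Novikoff(1962)]{novikoff}
A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on
the Mathematical Theory of Automata}, 1962.

\bibitem[Pafis and Tziotziou(2025)]{pafis}
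M.~Pafis and N.~Tziotziou. On the deterministic interior body of random
polytopes. arXiv:2508.15261, 2025.

\bibitem[Rajput et~al.(2019)]{rajput}
S.~Rajput, Z.~Feng, Z.~Charles, P.-L. Loh, and D.~Papailiopoulos. Does data
augmentation lead to positive margin? In \emph{ICML}, 2019. arXiv:1905.03177.

\end{thebibliography}

\appendix

\section{Mathematical Background}\label{app:background}

Let $\varphi$ be the standard normal density, and let
$Q(y)=\int_0^\infty\varphi(y+x)\,dx$ be its tail. For $y\ge0$ and
$\kappa\in(0,1)$,
\begin{equation}\label{eq:tail}
c\,e^{-y^2/(2\kappa)}\le\varphi(y+1)\le Q(y)\le\tfrac12e^{-y^2/2}
\end{equation}
for some $c=c(\kappa)>0$. The first inequality holds because
$y^2/\kappa-(y+1)^2$ is bounded below, and the last because
$\varphi(y+x)\le e^{-y^2/2}\varphi(x)$ for $x\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Generate $z$ by normalizing a standard Gaussian vector
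$(g_0,g)\in\real\times\real^{d-1}$. For $0\le t<1$, the first coordinate of $z$
exceeds $t$ exactly when $g_0>t\|g\|/\sqrt{1-t^2}$. Hence
\[
p(t)=\EE\,Q\big(t\|g\|/\sqrt{1-t^2}\big).
\]
Apply \eqref{eq:tail} and the Gaussian integral
$\EE e^{-\lambda\|g\|^2/2}=(1+\lambda)^{-(d-1)/2}$. The upper bound gives
\[
p(t)\le\tfrac12(1-t^2)^{(d-1)/2}\le\tfrac{\sqrt e}2\,e^{-dt^2/2}
\le e^{-dt^2/2},
\]
and $p(t)=0$ for $t\ge1$. The lower bound gives, for $0\le t\le1$,
\[
p(\kappa t)\ge c\Big(1+\frac{\kappa t^2}{1-\kappa^2t^2}\Big)^{-(d-1)/2}
\ge c\Big(1+\frac{\kappa t^2}{1-\kappa t^2}\Big)^{-d/2}
=c\,(1-\kappa t^2)^{d/2}.\qedhere
\]
\end{proof}

\section{Proof of Results in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:perceptron}}

\begin{proof}
Draw $v$ uniformly from $t\sph$, independently of the $z_j$, and start with
$w=0$. For $j=1,\dots,N$ in turn, if $\ip w{v-z_j}\le0$, count a \emph{mistake}
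and add $v-z_j$ to $w$. Let $k$ be the total number of mistakes.

\emph{Many mistakes.} Condition on $v,z_1,\dots,z_{j-1}$, which determine $w$
before step $j$. If $w=0$, step $j$ is a mistake. Otherwise, since
$\ip wv\le t\|w\|$, it is a mistake whenever $\ip w{z_j}>t\|w\|$. So every step
is a mistake with conditional probability at least $p(t)$, and
\[
\EE e^{-k}\le\big(1-(1-e^{-1})p(t)\big)^N\le e^{-Np(t)/2}.
\]

\emph{Few mistakes.} Now fix any $z_1,\dots,z_N$ with $R<at-\delta$, and a unit
vector $u$ with $\ip u{z_j}<at-\delta$ for all $j$. With probability $p(a)$
over $v$ we have $\ip uv>at$. In that case each mistake raises $\ip uw$ by at
least $\delta$, and it raises $\|w\|^2$ by
$2\ip w{v-z_j}+\|v-z_j\|^2\le4$. At the end of the pass,
$k\delta\le\ip uw\le\|w\|\le2\sqrt k$, so $k\le4/\delta^2$. Therefore
\[
\EE e^{-k}\ge\PP(R<at-\delta)\;p(a)\;e^{-4/\delta^2}.\qedhere
\]
\end{proof}

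\subsection{Proof of Lemma~\ref{lem:reach}}

\begin{proof}
Let $\kappa^3=1-\eta$. Use Lemma~\ref{lem:perceptron} with $a=\kappa$,
$t=\kappa\tau$ and $\delta=(\kappa^2-\kappa^3)\tau$, so that
$at-\delta=(1-\eta)\tau$. Since $N\ge3d$, we have
$\tau^2\ge1-e^{-1/d}\ge1/(2d)$. Lemma~\ref{lem:cap} gives
$p(a)\ge c(1-\kappa)^{d/2}$. Hence $p(a)e^{-4/\delta^2}\ge e^{-Ad}$ for some
$A$ depending only on $\kappa$. By Lemma~\ref{lem:cap} and Bernoulli's
inequality,
\[
p(t)\ge c(1-\kappa\tau^2)^{d/2}\ge c(1-\tau^2)^{\kappa d/2}=c\,(d/N)^\kappa .
\]
It follows that
\[
\PP\big(R<(1-\eta)\tau\big)\le
\exp\Big(Ad-\tfrac c2\,(N/d)^{1-\kappa}d\Big).
\]
This is at most $e^{-d}$ once $N/d$ exceeds a constant depending only on
$\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:original}}

\begin{proof}
Fix a separator of $S$ with margin $\gamma^*$. By Lemma~\ref{lem:cap} and
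\eqref{eq:hyp}, it misclassifies a given point of $S'$ with probability at most
\[
p(\gamma^*/r)\le e^{-d(\gamma^*)^2/(2r^2)}\le N^{-\beta/2}.
\]
So $\Saug$ has a separator except with probability $nN^{1-\beta/2}$.

By Lemma~\ref{lem:reach}, except with probability $ne^{-d}$, for every $i$ and
every unit vector $u$ there is $j$ with $\ip u{z_i^{(j)}}\ge(1-\eta)\tau$. Let
$(w,b)$ be any separator of $\Saug$, and choose $j$ for $u=-y_iw$. Then
\[
0\le y_i\big(\ip w{x_i+rz_i^{(j)}}+b\big)
\le y_i\big(\ip w{x_i}+b\big)-(1-\eta)\tau r.
\]
This proves the theorem.

For the corollary, take $1-\eta=\rho_0/\sqrt{1-e^{-16\rho_0^2}}$, which is less
than $1$ because $\rho_0<\rho_*$. Then $(1-\eta)\tau=\rho$ at $\rho=\rho_0$.
Since $\tau/\rho$ decreases and $\tau$ increases with $\rho$, we have
$(1-\eta)\tau\ge\min\{\rho,\rho_0\}$ for all $\rho>0$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:limits}}

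\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(a) Let $S=\{(e_1,1),(-e_1,-1)\}$ and $N=\lceil de^{8\rho_1^2d}\rceil$, and let
$r\in(0,1]$ satisfy \eqref{eq:hyp}. Then $\rho\ge\rho_1$ and $\rho\to\rho_1$.
Since $\rho_1>\rho_*$, we can fix $t$ with
\[
\sqrt{1-e^{-16\rho_1^2}}<t<\min\{\rho_1,1\}.
\]
By Lemma~\ref{lem:cap}, $Np(t)\le N(1-t^2)^{(d-1)/2}\to0$. So with probability
tending to $1$, all positive points of $\Saug$ have first coordinate at least
$1-tr$. All negative points have first coordinate at most $0$. Then
$(e_1,tr-1)$ separates $\Saug$, and its margin on $S$ is at most $tr<\rho r$.

(b) Fix $s$ with $\max\{1,\beta/2\}<s<q$, and put
\[
N=\lceil e^{\sqrt d}\rceil,\qquad n=2\lceil N^{s-1}\rceil,\qquad
r=\beta^{-1/2}\sqrt{d/\log N}.
\]
Then $ne^{-d}+nN^{1-q}\to0$. As positive points take $n/2$ distinct points,
including $e_1$, with first coordinate $1$ and norm at most $1+1/d$. As
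negative points take their reflections in the origin. Then $\gamma^*=1$, and
\eqref{eq:hyp} holds for large $d$.

Each class receives $M=nN/2$ independent perturbations. Since
$\log(M/d)\sim s\log N=o(d)$,
\[
r\sqrt{1-(d/M)^{2/d}}\ \longrightarrow\ \sqrt{2s/\beta}>1.
\]
Fix $\eta$ with $(1-\eta)\sqrt{2s/\beta}>1$, and apply Lemma~\ref{lem:reach} to
the $M$ perturbations of each class. For large $d$, with probability at least
$1-2e^{-d}$, for every unit vector $u$ each class has a perturbation $z$ with
$r\ip uz>1+1/d$. Given any unit vector $w$, take $u=-w$ for the positive class
and $u=w$ for the negative class. We obtain a positive point $x_+$ and a
negative point $x_-$ of $S'$ with $\ip w{x_+}<0<\ip w{x_-}$. Hence no pair
$(w,b)$ separates $\Saug$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:nonlinear}}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
If $x$ is outside the convex hull of $z_1,\dots,z_N$, strict separation gives a
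unit vector $u$ with $\|x\|\ge\ip ux>\max_j\ip u{z_j}\ge R$. So this hull
contains every point of norm at most $R$. By Lemma~\ref{lem:reach}, with
probability at least $1-ne^{-d}$, for every $i$ the convex hull of the points
$x_i+rz_i^{(j)}$ contains the ball of radius $(1-\eta)\tau r$ about $x_i$.
These points have label $y_i$ and lie in a ball of radius $r\le\epsilon$, so
every $\epsilon$-respectful classifier equals $y_i$ on their convex hull.
\end{proof}

\end{document}
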